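\documentclass{article}
\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{|\mathcal I|}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}[1]{\lceil #1\rceil}

\begin{document}
\title{Welfare vs.\ Tractability in Multi-dimensional Block Building}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limiting each blockchain resource separately yields more welfare than a single gas limit, but it gives block producers a harder packing problem. We ask whether this cost is inherent when the rule that decides which blocks are valid can be chosen freely, subject to safety. We consider a fixed number $m$ of resources and additive tips.

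For rules that test the total consumption of a block against a closed, downward closed semialgebraic region, we prove a dichotomy. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, revenue maximization has an efficient approximation scheme if and only if the rejected totals form a convex set, and then the rule accepts no block that a single safe gas limit could not. For exact maximization with $G$ units per resource, such a rule needs time $G^{\sigma\lceil g\rceil-o(1)}$ to reach $g$ times the welfare of gas. Here $\sigma$ is the pseudo-polynomial exponent of knapsack, which is positive under the Clique Hypothesis. The bound is attained by $\lceil g\rceil$ synthetic dimensions, and it extends to every safe validity rule if the mempool may contain atomic bundles.

Without bundles the trade-off can be avoided. We give a safe rule that adds up consumption in rounded arithmetic and accepts every block within a $1/(1+\gamma)$ fraction of the limits. For fixed $m$ and $\gamma$, its revenue can be maximized exactly in near-linear time.
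\end{abstract}

\section{Introduction}

Every node of a blockchain downloads, executes and stores every block. A protocol therefore limits how much of each resource a block may use, and charges fees to decide who gets the space. The traditional design folds all resources into one synthetic unit, \emph{gas}, with one limit and one price. A \emph{multi-dimensional} design gives each resource its own limit and price, and Ethereum is moving in this direction~\cite{WSLV}.

Kiayias, Koutsoupias, Panagiotakos and Zioga~\cite{KKPZ} compare the two designs and find a trade-off. The multi-dimensional mechanism $M^m$ generates more welfare than the one-dimensional mechanism $M^1$ when prices are stable. Under congestion, however, its block producers face a multidimensional knapsack problem. They suggest two compromises, gas with adaptive weights and a small number of synthetic dimensions, and leave their analysis open.

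The computational side of this trade-off affects incentives. The guarantees of mechanisms like EIP-1559~\cite{Rou} presume that the producer selects the block with the largest total tip. If that block is hard to find, the prescribed algorithm is not a best response, and producers with more computing power earn more.

Comparing two mechanisms cannot tell us whether the trade-off is inherent. The protocol is free to declare any collection of safe blocks valid, and some other collection might be both large and easy to optimize over. This paper asks what the best validity rule can achieve.

\medskip\noindent\textbf{Our Results.}
Call a rule \emph{aggregate} if it only tests the total consumption of a block against a fixed region, which we take to be closed, downward closed and semialgebraic. Both $M^1$ and $M^m$ use aggregate rules, as do both compromises. The \emph{gain} of a rule is its welfare relative to gas on a benchmark mempool. Gas has gain $1$ and $M^m$ has gain $m$. Tips are additive, and $m$ is fixed unless stated otherwise.

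\begin{itemize}
\item \emph{Approximate Maximization.} Assuming $\mathrm{FPT}\ne\mathrm W[1]$, a safe aggregate rule has an efficient polynomial-time approximation scheme (EPTAS) if and only if the totals it rejects form a convex set (Theorem~\ref{thm:dich}). These rules are exactly gas with weights chosen by the producer from a menu. All of them are contained in one fixed gas limit, so accepting a single block beyond that limit already destroys the EPTAS.

\item \emph{Exact Maximization.} With $G$ units per resource, the best exponent of $G$ among safe rules of gain at least $g$ is exactly $\sigma\lceil g\rceil$, where $\sigma$ is the corresponding exponent for ordinary knapsack (Theorem~\ref{thm:exact}). This holds for aggregate rules, and for \emph{all} rules if the mempool may contain all-or-nothing bundles. Synthetic dimensions attain the bound. The equality is unconditional, and $\sigma>0$ under the Clique Hypothesis.

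\item \emph{A Tractable Mechanism.} Without bundles, a non-aggregate rule escapes both results. It is safe, it accepts every block within a $1/(1+\gamma)$ fraction of the limits, and its revenue can be maximized \emph{exactly} in time $(2m/\gamma)^{O(m)}\cdot\tilde O(n)$ for $n$ transactions with numbers of polylogarithmic length (Theorem~\ref{thm:round}). The resulting mechanism agrees with $M^m$ in the stable state. Under the Clique Hypothesis, every rule with this capacity needs an exponent of $1/\gamma$ linear in $m$ (Theorem~\ref{thm:all}). As a by-product, a slight change to the limits of $M^m$ gives an aggregate rule with an approximation scheme whose exponent does not depend on $m$ (Theorem~\ref{thm:blend}).
\end{itemize}

\paragraph{Related work.}
Multi-dimensional fees are designed and analyzed in~\cite{DECA,ADM,BN}. Lavee et al.~\cite{LNPR} study the capacity lost by using few gas measures, and the complexity of \emph{choosing} the measures. We study the complexity of \emph{filling} a block, over all validity rules.

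For the box constraint of $M^m$, a scheme with exponent $O(m/\epsilon)$ is classical~\cite{FC}. Kulik and Shachnai~\cite{KS} rule out an EPTAS for $m=2$, and Bringmann, Kulik and W\k{e}grzycki~\cite{BKW} relate that case tightly to $k$-SUM. Woeginger~\cite{Woe} rules out a fully polynomial scheme for a circular constraint. The hard side of our dichotomy carries the reduction of~\cite{KS} to every region with a non-convex complement. The easy side combines the rounding of~\cite{IK} with an enumeration of linear weightings, an idea used for concave objectives in~\cite{NKBM}. Theorem~\ref{thm:exact} uses the splitting of numbers into digits by which Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} treat the box.

The hardness theorem of~\cite{KKPZ} builds on~\cite{DKM} and assumes Gap-ETH. The subexponential satisfiability algorithms announced in 2026 contradict both ETH and Gap-ETH (see~\cite{MIT}). We use neither hypothesis.

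Optimizing exactly over a restricted set of outcomes is the maximal-in-range method of mechanism design~\cite{DN}. The closest construction we know is that of Krysta, Telelis and Ventre~\cite{KTV}, who round demands for $m$ goods to a common grid, exceed the supply by a factor $1+\gamma$, and take time $(n/\gamma)^{O(m)}$. Our range does not depend on the mempool, and $m$ disappears from the exponent of $n$.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines validity rules and revenue maximization. Section~\ref{sec:dich} proves the dichotomy, and Section~\ref{sec:exact} determines the cost of exact maximization. Section~\ref{sec:mech} presents the new mechanism, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Blocks and validity rules}

We follow the model of~\cite{KKPZ}, measuring each of the $m$ resources as a fraction of its block limit. Transaction $j$ has a nonzero consumption vector $c^j\in\mathbb Q^m_{\ge0}$ and a value. Its \emph{tip} $t_j$ is its bid minus its base fee, and it is \emph{eligible} if $t_j\ge 0$. The base fee is burned and the tip goes to the producer. For a set $S$ of transactions, $c(S)$ and $t(S)$ denote the totals, and its \emph{welfare} is the sum of its values. Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector, and $e_i$ is the $i$-th unit vector.

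\begin{definition}[Validity rule]
A validity rule $y$ is a nonempty family of finite multisets of consumption vectors, called valid blocks, that is closed under removing transactions. It is \emph{safe} if $c(S)\le\one$ for every valid block $S$.
\end{definition}

\begin{definition}[Aggregate rule]
A \emph{region} is a nonempty, closed, downward closed set $K\subseteq[0,1]^m$ defined by a Boolean formula in polynomial inequalities with integer coefficients. Its \emph{aggregate rule} accepts $S$ if and only if $c(S)\in K$. Its \emph{rejected set} is $\mathbb R^m_{\ge0}\setminus K$.
\end{definition}

A rule depends only on $c(S)$ exactly when it is indifferent to merging two transactions into one. The region of $M^m$ is the cube $[0,1]^m$. That of $M^1$ is $\{x\ge 0:\ip wx\le1\}$, where safety requires $w\ge\one$. So the \emph{uniform gas} region
$$\Delta:=\Big\{x\ge0:\sum_ix_i\le1\Big\}$$
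contains every safe gas region. A rule with $k$ \emph{synthetic dimensions} imposes $k$ constraints $\ip wx\le 1$ with $w\ge0$.

To compare the welfare of rules, take the mempool with $G$ copies of each vector $e_i/G$, each of value $1/G$. Its valid blocks are described by
$$K_G(y):=\{x\in\mathbb Z^m_{\ge0}:\text{the block with $x_i$ copies of $e_i/G$, for each $i$, is valid}\}.$$

\begin{definition}[Gain]
The gain of a safe rule $y$ is $g(y):=\liminf_{G\to\infty}\frac1G\max_{x\in K_G(y)}\sum_ix_i$.
\end{definition}

Uniform gas obtains welfare $1$ on this mempool and $M^m$ obtains $m$. Hence a rule that guarantees a $\rho$ fraction of the optimal welfare of $M^m$ on every mempool has gain at least $\rho m$. For an aggregate rule, $g=\max_{x\in K}\sum_ix_i$. If this is at least $1$, scaling any valid block by $1/g$ puts it in $\Delta$. So $g$ is then also the largest advantage of $K$ over gas on any mempool of divisible transactions.

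\subsection{Revenue maximization}

The problem $\RM(y)$ is to find, in a mempool of $n$ eligible transactions, a valid block with the largest total tip $\OPT$. We write $\RM(K)$ for an aggregate rule, and $\I$ for the length of the input. An instance has \emph{resolution} $G$ if all consumptions are multiples of $1/G$, as when each limit is $G$ integer units. An \emph{EPTAS} finds a $(1-\epsilon)$-approximation in time $f(\epsilon)\I^{O(1)}$, where the degree of the polynomial may depend on the rule but not on $\epsilon$.

In \emph{bundled} $\RM(y)$, the mempool consists of bundles. A bundle is a multiset of transactions, listed with multiplicities, that pays one tip and must be included entirely or not at all. The rule sees only the resulting multiset of transactions. For an aggregate rule a bundle is equivalent to one transaction, so the two problems coincide.

\subsection{Complexity assumptions}

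The \emph{$R$-SUM} problem asks whether some $R$ of $n$ given integers sum to zero. It is W[1]-hard with parameter $R$~\cite{DF}, and NP-hard when $R$ is part of the input.

By \emph{knapsack} we mean the following problem. Given items with positive integer weights and nonnegative integer values, find the most valuable subset of weight exactly $T$, if there is one. Let $\sigma$ be the infimum of all $s\ge 0$ such that knapsack can be solved in time $T^s\I^{O(1)}$. Dynamic programming gives $\sigma\le1$.

The \emph{Clique Hypothesis} states that, for some $\delta>0$ and all large $k$, cliques of size $k$ in $N$-vertex graphs cannot be detected in time $O(N^{\delta k})$. The next lemma is a variant of a reduction of Abboud, Lewi and Williams~\cite{ALW}.

\begin{lemma}\label{lem:sigma}
Under the Clique Hypothesis, $\sigma>0$.
\end{lemma}

\begin{proof}
Take a graph on $[N]$. We build vectors with one \emph{counter} for each $i\in[k]$ and each pair $i<j$, and two \emph{labels} for each $i\in[k]$.
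\begin{itemize}
\item For each $i$ and vertex $u$, one item has $1$ in counter $i$ and labels $(k-1)(N-u,\,N^2-u^2)$ at $i$.
\item For each $i<j$ and ordered adjacent pair $(u,v)$, one item has $1$ in counter $\{i,j\}$, labels $(u,u^2)$ at $i$, and labels $(v,v^2)$ at $j$.
\end{itemize}
The target has $1$ in each counter and labels $(k-1)(N,N^2)$ at each $i$. A solution takes one item per counter. If its item for $i$ names $u$, then the $k-1$ edge endpoints at $i$ have mean $u$ and mean square $u^2$, so they all equal $u$. Thus solutions correspond to $k$-cliques.

Let $R=k+\binom k2$. Write the vectors as integers, with radix $R+1$ for counters and $RkN^2+1$ for labels. Add a leading digit, equal to $1$ in each item and $R$ in the target $T$. A subset of weight $T$ then has at most $R$ items, so no carries occur. We have $T\le f(k)N^{4k}$, and there are $O(k^2N^2)$ items. If $\sigma=0$, take $s=\delta/8$. Cliques are then detected in time $O(N^{\delta k/2+C})$ with $C$ independent of $k$, a contradiction.
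\end{proof}

\section{Approximate maximization under aggregate rules}\label{sec:dich}

In this section we determine which aggregate rules have an EPTAS. We first describe the rules that turn out to be easy.

For $J\subseteq[m]$ and $w\in\mathbb R^J_{>0}$, let $\Delta(J,w)$ be the set of $x\ge0$ that are supported on $J$ and satisfy $\ip wx\le1$. A \emph{gas menu} is a region that is a union, possibly infinite, of such sets. Under a gas menu, the producer may pick the gas weights of its block from a fixed collection.

\begin{lemma}\label{lem:menu}
A region is a gas menu if and only if its rejected set is convex. Every gas menu is contained in $\Delta$.
\end{lemma}

\begin{proof}
The complement of $\Delta(J,w)$ in $\mathbb R^m_{\ge0}$ is convex, so the rejected set of a gas menu is an intersection of convex sets.

Conversely, suppose that the rejected set of $K$ is convex. The origin forms the set $\Delta(\emptyset,\cdot)$. Let $x\in K$ have support $J\ne\emptyset$, and let $U$ consist of the rejected points supported on $J$. Since $U$ is convex and $x\notin U$, there is a nonzero $w\in\mathbb R^J$ with $\ip wx\le\ip wu$ for all $u\in U$. As $U$ is nonempty and upward closed, $w\ge0$. So $\ip wx>0$, and we normalize it to $1$.

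If some $u\in U$ had $\ip wu\le1$, then $(1-\eta)u\in U$ for small $\eta>0$, because $K$ is closed. This contradicts the choice of $w$. Hence $K$ contains every $x'\ge0$ supported on $J$ with $\ip w{x'}\le1$. Safety gives $w_i\ge1$ for $i\in J$, and therefore $x\in\Delta(J,w)\subseteq K$.

Finally, $\Delta(J,w)\subseteq[0,1]^m$ always forces $w_i\ge 1$ on $J$, which implies $\Delta(J,w)\subseteq\Delta$.
\end{proof}

The idea of the dichotomy is as follows. Under a gas menu, an optimal block is certified by one weight vector. The usual knapsack algorithm uses that vector only to sort transactions, and there are few sorting orders. Under any other rule, some two-dimensional slice of the region has a point where it bulges outward. Transactions can be placed along the tangent at this point so that a full block is valid only if their displacements cancel.

\begin{theorem}[Dichotomy]\label{thm:dich}
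Let $K$ be a region.
\begin{enumerate}
\item[(i)] If $K$ is a gas menu, then $\RM(K)$ has an EPTAS, with running time $(2/\epsilon)^{O(1/\epsilon)}\I^{O(m)}$.
\item[(ii)] Otherwise, $R$-SUM on $n$ integers reduces in polynomial time to $(1-\epsilon)$-approximating $\RM(K)$, for any $\epsilon<1/R$. The instance has $n$ transactions with equal tips, each using at most $2/R$ of every resource. Hence $\RM(K)$ has no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$, and no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Discard transactions that have zero tip or are invalid on their own. Then $\OPT$ lies between the largest tip and $n$ times that tip. By trying $O(\log n)$ values we may assume that we know $V$ with $V\le\OPT<2V$.

Call a transaction \emph{large} if $t_j>\epsilon V$, and \emph{small} otherwise. Divide the large ones into $O(1/\epsilon^2)$ classes, so that tips in a class differ by at most $\epsilon^2V$. An optimal block $S^*$ has fewer than $2/\epsilon$ large transactions. Fix $J$ and $w$ with $c(S^*)\in\Delta(J,w)\subseteq K$, and consider only transactions supported on $J$.

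Sort each class by increasing $\ip w{c^j}$, and sort the small transactions by increasing $\ip w{c^j}/t_j$. A \emph{candidate} consists of a prefix of each class, with at most $2/\epsilon$ large transactions in total, and a prefix of the small transactions. There are at most $(n+1)(2/\epsilon)^{O(1/\epsilon)}$ candidates.

One candidate is good. From each class, take as many transactions as $S^*$ does. This does not increase the $w$-weight, and it loses at most $(2/\epsilon)\epsilon^2V$ in tips. Then take the longest prefix of small transactions whose $w$-weight is at most that of the small part of $S^*$. By the greedy order, this loses at most one small tip. The candidate lies in $\Delta(J,w)$, so it is valid, and its tip is at least $(1-3\epsilon)\OPT$.

We do not know $J$ and $w$, so we try all $2^m$ sets $J$. The sorting orders depend only on the signs of the $O(n^2)$ linear forms
$$w\mapsto\ip w{c^j-c^l}\qquad\text{and}\qquad w\mapsto\ip w{c^j/t_j-c^l/t_l}.$$
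The nonzero forms cut $\mathbb R^J$ into $n^{O(m)}$ open cells, and a point of each cell can be found in time $\I^{O(m)}$~\cite{EOS}. A cell whose closure contains $w$ gives orders that are also sorted for $w$. We test the candidates of all cells for membership in $K$ and return the best valid one. Rescaling $\epsilon$ proves (i).

\medskip
\emph{Part (ii).} By Lemma~\ref{lem:menu}, there are rejected points $p,q$ such that some convex combination of them lies in $K$. We may take $p$ and $q$ rational. Indeed, rounding them down slightly keeps them rejected, as $K$ is closed, and keeps the combination in $K$, as $K$ is downward closed. Let
$$K':=\{z\in\mathbb R^2_{\ge0}:z_1p+z_2q\in K\}.$$
This set is compact, downward closed and semialgebraic, and it contains a point with $z_1+z_2=1$. Since $p$ and $q$ are rejected, $K'\subseteq[0,a]^2$ for some $a<1$. Fix a rational $\tau$ with $0<\tau<1-a$, and define
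$$\Phi(z):=z_1+z_2+\tau(z_1^2+z_2^2).$$
The maximizers of $\Phi$ over $K'$ form a nonempty semialgebraic set defined over $\mathbb Q$, so one of them, $z^*$, has algebraic coordinates. We have $\Phi(z^*)\ge1$, while $\Phi\le a+\tau<1$ at points of $K'$ on the axes. Thus both coordinates of $z^*$ are at least some rational $\mu>0$.

Let $d:=(1+2\tau z_2^*,\,-1-2\tau z_1^*)$. This vector is orthogonal to $\nabla\Phi(z^*)$, and its entries have absolute values in $[1,3]$. For every real $s$,
\begin{equation}\label{eq:tangent}
\Phi(z^*+sd)=\Phi(z^*)+\tau s^2\|d\|_2^2\ \ge\ \Phi(z^*)+2\tau s^2 .
\end{equation}
All of these objects depend only on $K$.

Now take an $R$-SUM instance $a_1,\dots,a_n$, with $|a_j|\le A$ and $A\ge 1$. Set
$$\theta:=\frac{\mu}{6RA},\qquad \nu:=\frac{\tau\theta^2}{10R},\qquad z^j:=\frac{z^*}R+\theta a_jd .$$
Then $z^*/(2R)\le z^j\le 3z^*/(2R)$. Since $z^*$ is a fixed algebraic point, we can compute in polynomial time rational vectors $\hat z^j$ with $z^j-\nu\one\le\hat z^j\le z^j$. They are positive, because $\nu<\mu/(2R)$. Transaction $j$ has tip $1$ and consumption $\hat z^j_1p+\hat z^j_2q$. This is at most $(2/R)(z_1^*p+z_2^*q)\le(2/R)\one$.

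A set $S$ of transactions is valid if and only if $\sum_{j\in S}\hat z^j\in K'$. Let $|S|=R$, so that
$$\sum_{j\in S}z^j=z^*+\theta\Big(\sum_{j\in S}a_j\Big)d .$$
If $\sum_{j\in S}a_j=0$, then $\sum_{j\in S}\hat z^j\le z^*$ and $S$ is valid. Otherwise the integer $\sum_{j\in S}a_j$ has absolute value at least $1$. Both partial derivatives of $\Phi$ are at most $5$ on $[0,2]^2$, so~\eqref{eq:tangent} gives
$$\Phi\Big(\sum_{j\in S}\hat z^j\Big)\ \ge\ \Phi(z^*)+2\tau\theta^2-10R\nu\ >\ \Phi(z^*),$$
and $S$ is invalid.

Subsets of valid blocks are valid. Hence $\OPT\ge R$ if the $R$-SUM instance has a solution, and $\OPT\le R-1$ if it does not. For $\epsilon<1/R$, a $(1-\epsilon)$-approximation distinguishes the two cases.
\end{proof}

The theorem applies to both compromises of~\cite{KKPZ}. Adaptive safe weights stay tractable, but never admit a block that uniform gas rejects. Several synthetic dimensions lose the EPTAS unless they are equivalent to one.

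\begin{corollary}\label{cor:gas}
Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $K$ be a region such that $\RM(K)$ has an EPTAS.
\begin{enumerate}
\item[(i)] $K\subseteq\Delta$. In particular, if $m\ge3$, then $K$ rejects the stable block of $M^m$, which uses half of every limit.
\item[(ii)] If $K$ is defined by synthetic dimensions, then it is a single gas limit.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dich} and Lemma~\ref{lem:menu}, the rejected set is convex and (i) holds. For (ii), let $\ell_i>0$ be the largest number with $\ell_ie_i\in K$. Convexity of $K$ shows that it contains every $x\ge0$ with $\sum_ix_i/\ell_i\le1$. Convexity of the rejected set shows that it contains no other point.
\end{proof}

\begin{remark}
The hard instances use transactions of size at most $2/R$. A fixed cap on the size of a transaction therefore does not restore the EPTAS.
\end{remark}

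\section{Exact maximization and the gain}\label{sec:exact}

We now ask how the cost of maximization grows with welfare. At resolution $G$, dynamic programming takes about $G$ steps per transaction under gas, and about $G^m$ under $M^m$. We show that the exponent is dictated by the gain.

The reason is that a block with gain above $k-1$ must use a constant fraction of at least $k$ resources. We locate such a block that is the unique maximizer of a linear objective. A producer who has to assemble this block must hit $k$ large numbers exactly. No property of the rule beyond safety and gain is needed.

\begin{theorem}\label{thm:exact}
Fix $m$.
\begin{enumerate}
\item[(i)] Let $y$ be any safe validity rule with gain $g>0$. If bundled $\RM(y)$ at resolution $G$ can be solved exactly in time $G^s\I^{O(1)}$, then $s\ge\sigma\lceil g\rceil$. If $y$ is aggregate, the same holds without bundles.
\item[(ii)] For every $k\in[m]$ there is a safe rule with $k$ synthetic dimensions and gain $k$ for which bundled $\RM$ can be solved exactly in time $G^s\I^{O(1)}$, for every $s>\sigma k$.
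\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Let $k=\lceil g\rceil$. There is a rational $\eta>0$ such that, for all $G\ge G_0$, the set $K_G(y)$ has a point with coordinate sum at least $(k-1+\eta)G$. We identify $x\in\mathbb Z^m_{\ge0}$ with the bundle containing $x_i$ copies of $e_i/G$ for each $i$.

Take a knapsack instance with $n$ items, weights $a_j\le T$ and values $v_j$. Let $V:=1+\sum_jv_j$ and $Q:=\lceil(T+1)^{1/k}\rceil$. Write $a_j$ in base $Q$ as a digit vector $d^j\in\{0,\dots,Q-1\}^k$. A subset has weight $T$ if and only if the sum of its digit vectors belongs to
$$\mathcal D:=\Big\{D\in\{0,\dots,nQ-1\}^k:\sum_iD_iQ^{i-1}=T\Big\}.$$
Given $D_1,\dots,D_{i-1}$, the residue of $D_i$ modulo $Q$ is determined. So $|\mathcal D|\le n^k$, and $\mathcal D$ can be listed in polynomial time.

Set $G:=\max\{G_0,\lceil mnQ/\eta\rceil\}$ and
$$L(x):=\sum_{i=1}^m\big((G+1)^m+(G+1)^{i-1}\big)x_i .$$
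On $\{0,\dots,G\}^m$, this function is injective and orders points first by their coordinate sum. Safety gives $K_G(y)\subseteq\{0,\dots,G\}^m$, so $L$ has a unique maximizer $x^*$ over $K_G(y)$. We find $x^*$ with one call to the assumed algorithm, on the bundles $2^he_i$ with $2^h\le G$ and tips $L(2^he_i)$.

The coordinates of $x^*$ are at most $G$ and sum to at least $(k-1+\eta)G$. Hence its $k$ largest coordinates are each at least $\eta G/m\ge nQ$. Regard $d^j$ and $D$ as vectors supported on these $k$ coordinates. For each $D\in\mathcal D$, call the algorithm on the following mempool:
\begin{itemize}
\item for each $j$, the bundle $d^j$ with tip $2V\cdot L(d^j)+v_j$;
\item a \emph{filler} bundle $x^*-D\ge0$ with tip $2V\cdot L(x^*-D)+V$.
\end{itemize}
A valid block with total $x$ earns $2V\cdot L(x)$ plus a bonus below $2V$. The bonus is at least $V$ exactly when the block contains the filler. So the revenue reaches $2V\cdot L(x^*)+V$ if and only if the block has total $x^*$ and contains the filler. This says that its other bundles sum to $D$. Conversely, any bundles that sum to $D$ form a valid block together with the filler. The revenue above this threshold is the value of the corresponding items.

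Taking the best result over $\mathcal D$ solves the knapsack instance. Since $G=O(nT^{1/k})$, the total time is $T^{s/k}$ times a polynomial in the input length. Therefore $s/k\ge\sigma$.

\medskip
\emph{Part (ii).} Partition the resources into $k$ nonempty groups, and require $\sum_{i\in B}x_i\le1$ for every group $B$. This rule is safe and has gain $k$. Discard bundles that are invalid on their own. After multiplying by $G$, each remaining bundle is a vector in $\{0,\dots,G\}^k$. For each group, add zero-tip items that use $1,2,4,\dots\le G$ units of that group only. We may now require that every group is filled exactly.

If there are $n'$ items in all, read their vectors as integers in base $n'G+1$. No carries occur, so we obtain a knapsack instance with $T\le(n'G+1)^k$. It can be solved in time $T^{s/k}\I^{O(1)}=G^s\I^{O(1)}$.
\end{proof}

With balanced groups, the rule in (ii) guarantees a $1/\lceil m/k\rceil$ fraction of the welfare of $M^m$ for divisible transactions, by scaling. No safe rule of gain $k$ can guarantee more than $k/m$. So when $k$ divides $m$, synthetic dimensions give the best worst-case welfare for their exponent, provided $\sigma>0$.

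\begin{remark}
The lower bound does not rely on listing bundles with multiplicities. Written out in full, each bundle in the proof has at most $mG$ transactions. An algorithm running in time $O(\I^s)$ on such inputs therefore also has $s\ge\sigma\lceil g\rceil$. Under the Clique Hypothesis, if $s$ is to be independent of $m$, every safe rule guarantees only an $O(1/m)$ fraction of the welfare of $M^m$. Up to a constant factor, this is what gas guarantees.
\end{remark}

\section{A tractable multi-dimensional mechanism}\label{sec:mech}

The previous results leave one case: a rule that looks at individual transactions, and a mempool without bundles. We show that in this case almost all the capacity of $M^m$ is compatible with fast exact maximization.

\subsection{The rounded rule}

The rule adds up consumption in floating-point arithmetic, always rounding up. The additions follow a fixed tree whose depth does not depend on the number of transactions. Small depth keeps the error small, and low precision leaves few possible partial sums.

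Let $P$ be a positive integer. For nonzero $x\ge0$, let $h(x)$ be the least integer $h$ with $\|x\|_\infty\le P2^h$. Define $\up x_P$ by rounding each coordinate of $x$ up to a multiple of $2^{h(x)}$, and let $\up0_P=0$. Call $z$ a \emph{$P$-float} if $\up z_P=z$.

\begin{lemma}\label{lem:float}
The map $x\mapsto\up x_P$ is monotone, satisfies $\up x_P\ge x$, and takes $P$-floats as values. In particular, for a $P$-float $z$, we have $\up x_P\le z$ if and only if $x\le z$. Moreover, for any $x^1,\dots,x^r\ge0$,
$$\Big\|\sum_l\up{x^l}_P\Big\|_\infty\le\Big(1+\frac{2m}P\Big)\Big\|\sum_lx^l\Big\|_\infty .$$
\end{lemma}

\begin{proof}
If $0\ne x\le x'$, then $h(x)\le h(x')$. So $\up{x'}_P$ lies on the grid used for $x$ and dominates $x$, which proves monotonicity. We have $P2^{h(x)-1}<\|x\|_\infty\le\|\up x_P\|_\infty\le P2^{h(x)}$. Thus rounding preserves $h$, and a second rounding changes nothing. Each coordinate of $x$ increases by less than $2^{h(x)}<2\|x\|_\infty/P$. The last claim follows because $\sum_l\|x^l\|_\infty\le\sum_l\|x^l\|_1\le m\|\sum_lx^l\|_\infty$.
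\end{proof}

Fix a rational $\gamma\in(0,1]$ and set
$$P:=\lceil8m/\gamma\rceil,\qquad H:=\lceil m\log_2(P+1)\rceil,\qquad P':=(H+1)P .$$
Each transaction satisfies $\up{c^j}_P=2^{h_j}u^j$, where $h_j=h(c^j)$ is computed at precision $P$. We call $u^j\in\{0,\dots,P\}^m$ its \emph{shape}. Assign the shapes, in lexicographic order, to distinct leaves of a complete binary tree of depth $H$.

\begin{definition}[Rounded rule $y_\gamma$]
Given a block, each node of the tree has a \emph{reading}. At a leaf, add the vectors $\up{c^j}_P$ of the block's transactions of that shape, and apply $\up\cdot_{P'}$. At an inner node, add the readings of the two children, and apply $\up\cdot_{P'}$. The block is valid if the reading at the root is at most $\one$.
\end{definition}

By monotonicity, removing a transaction keeps a block valid. To check validity it suffices to visit the nodes above nonempty leaves, which takes time polynomial in the length of the block, $m$ and $\log(1/\gamma)$.

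At each leaf the producer will face a one-dimensional problem of a special kind. It is solved by the package-merge method of Larmore and Hirschberg~\cite{LH}.

\begin{lemma}\label{lem:merge}
Consider $n$ items with nonnegative tips and sizes in $\{1,2,4,\dots\}$. The best subset of total size at most an integer $C$ can be found in $O(\log (C+2))$ rounds, each of which sorts at most $n$ items.
\end{lemma}

\begin{proof}
Imagine an unlimited supply of zero-tip items of size $1$. Some optimal solution then has size exactly $C$ and takes a prefix of the size-$1$ items in decreasing order of tip. The length of this prefix has the parity of $C$. If $C$ is odd, commit to the first item. Merge the remaining size-$1$ items into consecutive pairs, and discard pairs of two imaginary items. Now halve all sizes and replace $C$ by $\lfloor C/2\rfloor$. This preserves the optimum and does not increase the number of real items. Repeat until $C=0$.
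\end{proof}

\begin{theorem}\label{thm:round}
For every $m$ and rational $\gamma\in(0,1]$, the rule $y_\gamma$ is safe and accepts every block $S$ with $c(S)\le\one/(1+\gamma)$. Without bundles, $\RM(y_\gamma)$ can be solved exactly in time
$$(2m/\gamma)^{O(m)}\cdot n\cdot(b+\log n)^{O(1)},$$
where the tips are integers and $b$ bounds the bit length of the tips and of the resolution.
\end{theorem}

\begin{proof}
Rounding never decreases a vector, so the reading at the root is at least $c(S)$. This proves safety. For an upper bound, apply Lemma~\ref{lem:float} once to the transactions and once to each of the $H+1$ levels of the tree. The reading at the root has norm at most
$$\Big(1+\frac{2m}P\Big)\Big(1+\frac{2m}{P'}\Big)^{H+1}\|c(S)\|_\infty\le e^{\gamma/2}\|c(S)\|_\infty\le(1+\gamma)\|c(S)\|_\infty .$$
This proves the capacity claim.

For the algorithm, discard transactions with $\|c^j\|_\infty>1$. Let $Z$ consist of $0$ and the $P'$-floats with norm in $[2^{-b},1]$. Every reading of a valid block belongs to $Z$. These floats use at most $b+2$ exponents, so
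$$|Z|\le1+(b+2)(P'+1)^m .$$
For a node $v$ and $z\in Z$, let $F_v(z)$ be the largest tip of a set of transactions whose shapes lie below $v$ and whose reading at $v$ is at most $z$. Then $\OPT=\max_{z\in Z}F_{\mathrm{root}}(z)$.

Consider the leaf of shape $u$. By Lemma~\ref{lem:float}, a set $S$ of transactions of this shape has reading at most $z$ if and only if
$$\sum_{j\in S}2^{h_j}\le\min_{i:u_i>0}z_i/u_i .$$
Divide by the smallest $2^{h_j}$ in the mempool, which is at least $2^{-b}/P$, and round the right side down. This is the problem of Lemma~\ref{lem:merge} with $C\le P2^b$.

At an inner node $v$ with children $v_1$ and $v_2$, Lemma~\ref{lem:float} gives
$$F_v(z)=\max\{F_{v_1}(z^1)+F_{v_2}(z^2):z^1,z^2\in Z,\ z^1+z^2\le z\}.$$

Each transaction belongs to one leaf, so the leaves take $|Z|\cdot n\cdot(m+b+\log n+\log P)^{O(1)}$ time in total. The inner nodes take $O(2^H|Z|^3)$ vector operations. Both $2^H$ and $(P'+1)^m$ are $(2m/\gamma)^{O(m)}$. An optimal block is recovered by following the maximizers from the root.
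\end{proof}

Let $M^m_\gamma$ be the mechanism with the base fees, payment rule and burning rule of $M^m$, and the validity rule $y_\gamma$. It includes all eligible transactions when they form a valid block, and otherwise runs the algorithm above.

\begin{corollary}
For mempools without bundles, $M^m_\gamma$ has the following properties.
\begin{enumerate}
\item[(i)] If the eligible transactions together use at most $\one/(1+\gamma)$, it produces the same block, payments and next base fees as $M^m$ does when it includes them all. This covers the stable state of~\cite{KKPZ}, in which they use exactly $\one/2$.
\item[(ii)] In every block, its revenue is at least the optimal revenue of $M^m$ with limits divided by $1+\gamma$.
\item[(iii)] No producer, whatever its computing power, can earn more in the current block by deviating. With truthful bids, the block also maximizes the joint utility of the producer and the users over all valid blocks.
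\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:round}. For (iii), removing a producer's fake transactions keeps its block valid and saves their base fees. So its earnings are at most $\OPT$. The joint utility is the sum of the included values minus the burned fees, which is the total tip under truthful bidding.
\end{proof}

\subsection{The cost of accuracy}

The overhead in Theorem~\ref{thm:round} is exponential in $m$. We show that no validity rule can avoid an overhead of this kind.

\begin{theorem}\label{thm:all}
Consider any family of safe rules, indexed by $m$ and $\gamma$, that accept every block with $c(S)\le\one/(1+\gamma)$.
\begin{enumerate}
\item[(i)] Fix $m$. If an algorithm, given $\gamma$, solves $\RM$ without bundles exactly in time $(1/\gamma)^s\I^{O(1)}$, then $s\ge\sigma m$.
\item[(ii)] Fix $\gamma<1$. If $m$ is part of the input, $\RM$ without bundles is NP-hard.
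\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take an instance of $\RM([0,1]^m)$ at resolution $G$. Set $\gamma=1/(2G)$ and divide all consumptions by $1+\gamma$. A block that was valid for the cube is accepted. Any other block now uses at least $(1+1/G)/(1+\gamma)>1$ of some resource, and is rejected. So the algorithm solves $\RM([0,1]^m)$ in time $(2G)^s\I^{O(1)}$. The cube has gain $m$, and Theorem~\ref{thm:exact} applies.

For (ii), take a graph with $m$ edges and no isolated vertices. Give each vertex a transaction with tip $1$ that uses $1/(1+\gamma)>1/2$ of each incident edge. The valid blocks are exactly the independent sets.
\end{proof}

\subsection{Approximation with bundles}

The rounded rule has gain at least $m/(1+\gamma)$, so Theorem~\ref{thm:exact} applies to it once bundles are allowed. In that setting, its algorithm is still useful as a subroutine for approximation. We charge every transaction a little gas in every dimension:
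$$K_\gamma:=\Big\{x\ge0:\ x_i+\frac\gamma m\sum_lx_l\le1\ \text{ for all }i\in[m]\Big\}.$$
This region is safe and contains $\one/(1+\gamma)$. Under it, dropping a transaction frees space in all $m$ constraints at once.

\begin{theorem}\label{thm:blend}
For rational $\gamma,\epsilon\in(0,1]$, the problem $\RM(K_\gamma)$, with or without bundles, can be $(1-\epsilon)$-approximated in time
$$(2m/(\gamma\epsilon))^{O(m)}\cdot n^{\lceil2/\epsilon\rceil}\cdot\I^{O(1)},$$
where the constants in the exponents are absolute and $\gamma,\epsilon$ are part of the input.
\end{theorem}

\begin{proof}
The rule is aggregate, so we may ignore bundles. Let $W_i(S)$ be the left side of constraint $i$ at $c(S)$, and let $\gamma':=\gamma\epsilon/(4m)$.

Enumerate all valid sets $A$ with at most $\lceil2/\epsilon\rceil$ transactions. If every residual capacity $1-W_i(A)$ is positive, treat the $m$ constraints as resources with these limits. Run the algorithm of Theorem~\ref{thm:round} with parameter $\gamma'$ on the other transactions, and add its output to $A$. If some residual capacity is zero, nothing else fits and we keep $A$. Return the best block found. It is valid because $y_{\gamma'}$ is safe.

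If an optimal block has at most $\lceil2/\epsilon\rceil$ transactions, it is enumerated. Otherwise, let $A$ hold its $\lceil2/\epsilon\rceil$ largest tips, and let $S$ be the rest. Every tip in $S$ is at most $\epsilon\OPT/2$. Let $\lambda:=\|c(S)\|_1$. Drop transactions from $S$ in increasing order of $t_j/\|c^j\|_1$, until the dropped ones have total $\ell_1$-norm at least $\epsilon\lambda/2$. All but the last of them carry at most $\epsilon\,t(S)/2$ in tips, so the total loss is at most $\epsilon\OPT$.

Every coefficient of $W_i$ lies in $[\gamma/m,2]$. Thus $W_i(S)\le2\lambda$, and the dropping lowers it by at least $\gamma\epsilon\lambda/(2m)\ge\gamma'W_i(S)$. What remains uses at most a $1-\gamma'\le1/(1+\gamma')$ fraction of every residual capacity. It is therefore valid for $y_{\gamma'}$, and the subroutine finds a set at least as good.
\end{proof}

For $m>1+\gamma$, the region $K_\gamma$ is not contained in $\Delta$. If $R$-SUM requires time $n^{\Omega(R)}$, Theorem~\ref{thm:dich} then shows that the exponent $O(1/\epsilon)$ is optimal up to a constant factor. It shows the same lower bound for every aggregate rule that improves on gas.

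\section{Conclusions and Open Questions}\label{sec:concl}

Under the stated assumptions, the conflict between welfare and tractability is inherent in two situations: when the protocol looks only at totals, and when the producer must keep bundles together that the protocol cannot see. It disappears, for a fixed number of resources, when the protocol rounds the same units that the producer selects. A chain could arrange this by metering each user-signed bundle as one transaction. Our results do not address the stabilization time of base fees, or revenue that depends on interactions between transactions.

\paragraph{Practical rounding.}
The tables in Theorem~\ref{thm:round} are far too large for deployment, even for small $m$. Since the targets are only half of the limits, a much coarser rule may suffice. What is the cheapest rule for three or four resources that accepts every block within the targets, with some room to spare?

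\paragraph{Many resources.}
Suppose that $m$ is part of the input and there are no bundles. Is there a safe deterministic rule that accepts every block within a $1/\mathrm{polylog}(m)$ fraction of the limits and allows exact maximization in polynomial time? Theorem~\ref{thm:all} excludes only fractions above one half, while gas achieves $1/m$ with a fully polynomial approximation scheme.

\begin{thebibliography}{99}\small
\bibitem{ALW} Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA (2014)
\bibitem{ADM} Angeris, G., Diamandis, T., Moallemi, C.: Multidimensional blockchain fees are (essentially) optimal. arXiv:2402.08661 (2024)
\bibitem{BN} Ben Eliezer, A., Nisan, N.: Online block packing and multidimensional EIP-1559. arXiv:2507.12357 (2025)
\bibitem{BDW} Bringmann, K., D\"urr, A., W\k{e}grzycki, K.: Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999 (2026)
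\bibitem{BKW} Bringmann, K., Kulik, A., W\k{e}grzycki, K.: Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600 (2026)
\bibitem{DECA} Diamandis, T., Evans, A., Chitra, T., Angeris, G.: Designing multidimensional blockchain fee markets. In: AFT (2023)
\bibitem{DN} Dobzinski, S., Nisan, N.: Mechanisms for multi-unit auctions. Journal of Artificial Intelligence Research 37 (2010)
\bibitem{DKM} Doron-Arad, I., Kulik, A., Manurangsi, P.: Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146 (2024)
\bibitem{DF} Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoretical Computer Science 141 (1995)
\bibitem{EOS} Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications. SIAM Journal on Computing 15(2) (1986)
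\bibitem{FC} Frieze, A.M., Clarke, M.R.B.: Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses. European Journal of Operational Research 15(1) (1984)
\bibitem{IK} Ibarra, O.H., Kim, C.E.: Fast approximation algorithms for the knapsack and sum of subset problems. Journal of the ACM 22(4) (1975)
\bibitem{KKPZ} Kiayias, A., Koutsoupias, E., Panagiotakos, G., Zioga, K.: One-dimensional vs. multi-dimensional pricing in blockchain protocols. arXiv:2506.13271 (2025)
\bibitem{KTV} Krysta, P., Telelis, O., Ventre, C.: Mechanisms for multi-unit combinatorial auctions with a few distinct goods. Journal of Artificial Intelligence Research 53 (2015)
\bibitem{KS} Kulik, A., Shachnai, H.: There is no EPTAS for two-dimensional knapsack. Information Processing Letters 110(16) (2010)
\bibitem{LH} Larmore, L.L., Hirschberg, D.S.: A fast algorithm for optimal length-limited Huffman codes. Journal of the ACM 37(3) (1990)
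\bibitem{LNPR} Lavee, N., Nisan, N., Pai, M., Resnick, M.: Does your blockchain need multidimensional transaction fees? arXiv:2504.15438 (2025)
\bibitem{MIT} MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
\bibitem{NKBM} Nikolova, E., Kelner, J.A., Brand, M., Mitzenmacher, M.: Stochastic shortest paths via quasi-convex maximization. In: ESA (2006)
\bibitem{Rou} Roughgarden, T.: Transaction fee mechanism design. Journal of the ACM 71(4) (2024)
\bibitem{Woe} Woeginger, G.J.: When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? INFORMS Journal on Computing 12(1) (2000)
\bibitem{WSLV} Wu, F., Silva, M.I., Leonardos, S., Ventre, C.: More meters or more prices? One- vs. multi-dimensional fee mechanisms on Ethereum. arXiv:2610.33455 (2026)
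\end{thebibliography}
\end{document}
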